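\documentclass[a4paper,12pt,reqno]{amsart}

\usepackage{amssymb,tikz}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\def\ci{\!\perp\!}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\odds}{\operatorname{odds}}
\newcommand{\Bin}{\operatorname{Bin}}

\begin{document}

\title[]{Sharp Sensitivity Analysis for Many Conditionally Independent Unmeasured Confounders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
\citet{Pena2021} bounds a causal effect without restricting the exposure mechanism, at the price of an interval that always contains the null. We let the analyst also limit the strength of each of $n$ categorical confounders. The exposure is binary, the confounders are independent given a background variable, and they may interact arbitrarily. We show that, after refining the background variable, any such model can be replaced by one in which confounders of equal strength are identically distributed binary variables that act only through their sum. The replacement preserves the joint distribution of the propensity and the risks, as well as every symmetric restriction on the effect of a single confounder. For equal strengths, we obtain the exact identified set of the counterfactual risks at all parameter values. If the background variable is independent of the exposure and the exposure mechanism is otherwise unrestricted, this set is given by a linear program with $O(n^2)$ variables, and it may exclude the null. For unequal strengths and such a background variable, we give bounds on the risk ratio and difference that are sharp under a range condition on the risks.
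\end{abstract}

\begin{figure}[t]
\centering
\begin{tikzpicture}[inner sep=1mm]
\node at (0,0) (E) {$E$};
\node at (4,0) (D) {$D$};
\node at (2,1.1) (U) {$U_1,\ldots,U_n$};
\node at (2,2.3) (B) {$B$};
\path[->] (E) edge (D);
\path[->] (U) edge (E);
\path[->] (U) edge (D);
\path[->] (B) edge (U);
\path[->] (B) edge [bend right] (E);
\path[->] (B) edge [bend left] (D);
\end{tikzpicture}
\caption{The confounders $U_i$ are unmeasured, and independent given $B$.}\label{fig:graph}
\end{figure}

\section{Introduction}

A sensitivity analysis asks how strong unmeasured confounding must be to change the conclusion of a study. \citet{DV2016}, hereafter DV, answer with parameters that tie the confounder to the exposure and to the outcome. Their work led to the E-value \citep{VD2017} and was later sharpened by \citet{Sjolander2020,Sjolander2024}. \citet{Pena2021,Pena2024}, hereafter JP, needs only the smallest and largest risk of the outcome across the levels of the exposure and the confounder. Nothing is asked about the exposure mechanism. In return, JP's interval always contains the null, and so the method has no threshold like the E-value.

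Both methods merge all the confounders into one variable, whose parameters compare its two most extreme levels. This is a standing objection to the E-value \citep{Ioannidis2019,VDM2019}. An analyst may be confident that no single omitted factor multiplies the risk by more than 1.1, but twenty such factors allow a combined ratio of 6.7. The joint effect of several confounders has been studied by simulation in parametric models \citep{Fewell2007,Groenwold2016} and analytically in linear models \citep{CH2020}. Bounding factors for different biases can also be multiplied \citep{Smith2021}. These works do not determine what several confounders of limited strength can do when their distributions and interactions are unknown.

In this work, we answer that question for a binary exposure and categorical confounders that are independent given a background variable. Our main result is a representation. Every such model is equivalent to a mixture of models in which confounders of equal strength are identically distributed coins, and only the number of heads matters. The equivalence is exact for every $n$ and is not tied to a particular scale, outcome or estimand. We then use it in two ways. For equal strengths, we find the identified set under JP's parameters together with limits on each confounder, at all parameter values. For unequal strengths and a background variable independent of the exposure, we find bounds of DV's form that are sharp under a range condition. They yield a version of the E-value that places no limit on how the confounders affect the exposure.

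The closest mathematical work lies outside causal inference. The reduction of independent variables to two levels is due to \citet{Owhadi2013}. That equal success probabilities are extremal for sums of Bernoulli variables goes back to \citet{Hoeffding1956}, and \citet{Harper1999} showed that Hamming balls solve the isoperimetric problem in the continuous limit of the Hamming graph. \citet{Dong2020} solved a composition problem in differential privacy that corresponds to our Section \ref{sec:RR} when the risk is assumed to be a product of one factor per confounder. We make no such assumption. Binary confounders in logistic models have been a working assumption since \citet{RR1983}. Here they arise as a worst case.

The paper proceeds as follows. Section \ref{sec:count} gives the model and the representation. Section \ref{sec:any} derives the identified set. Sections \ref{sec:RR} and \ref{sec:RD} treat the risk ratio and difference, and Section \ref{sec:cov} adds measured covariates. Section \ref{sec:real} contains an example, Section \ref{sec:med} turns to mediation, and Section \ref{sec:disc} lists what remains open. The formal statements and proofs are in Appendix A.

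\section{From Many Confounders to a Count}\label{sec:count}

In Figure \ref{fig:graph}, the exposure $E$ and the outcome $D$ are binary. The confounders $U=(U_1,\ldots,U_n)$ and the background variable $B$ have finitely many levels, but we do not know how many. We write $D_e$ for the counterfactual outcome, and assume consistency and $D_e \ci E | B,U$. The data give $\rho=p(E=1)$ and $\mu_e=p(D=1|E=e)$, all assumed to lie in $(0,1)$. Let
\[
\pi(b,u)=p(E=1|B=b,U=u), \qquad r_e(b,u)=p(D_e=1|B=b,U=u).
\]
We call $(\pi,r_0,r_1)$ the \emph{profile} of $(b,u)$. Two values $u$ and $u'$ are \emph{$i$-neighbours} if they differ at most in coordinate $i$. The sensitivity model is as follows, for all $b$, $e$, $i$ and all $i$-neighbours $u,u'$.
\begin{itemize}
\item[(A1)] $U_1,\ldots,U_n$ are independent given $B$.
\item[(A2)] $\rho_- \leq p(E=1|B=b) \leq \rho_+$, where $0<\rho_-\leq\rho\leq\rho_+<1$.
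\item[(A3)] $m \leq r_e(b,u) \leq M$.
\item[(A4)] $r_e(b,u') \leq r_e(b,u)+\delta_i$ and $r_e(b,u') \leq \Delta_i \, r_e(b,u)$.
\item[(A5)] $\pi(b,u')[1-\pi(b,u)] \leq \Gamma_i \, \pi(b,u)[1-\pi(b,u')]$.
\end{itemize}
Restriction (A3) is JP's. The parameters $\delta_i\geq 0$ and $\Delta_i\geq 1$ limit the effect of one confounder on the outcome, as a difference and as a ratio. The parameter $\Gamma_i\geq 1$ limits its effect on the odds of exposure. An infinite value removes the restriction. We call the analysis \emph{exposure-free} if every $\Gamma_i=\infty$, and we say that the strengths are \emph{equal} if $(\delta_i,\Delta_i,\Gamma_i)$ does not depend on $i$.

By itself (A1) says nothing, since $B$ could be $U$. It gains force from (A2), which limits how much the source of the dependence between the confounders reveals about the exposure. We call $B$ \emph{balanced} if $\rho_-=\rho_+=\rho$, i.e.\ $B \ci E$. This covers independent confounders, for which $B$ is constant. It also covers the case where $B$ consists of measured covariates and the data come from one level of their propensity score. If the unmeasured variables follow a structural equation model with independent errors, one may take the $U_i$ to be those errors. The strength of $U_i$ then includes its effect through the other unmeasured variables.

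Divide the confounders into groups, for instance by strength. Theorem \ref{the:rep} in Appendix A shows that every model satisfying (A1) can be replaced by another one, with a finer background variable $B'$, such that:
\begin{itemize}
\item given $B'$, the confounders are independent and binary, they have a common prevalence within each group, and the profile depends only on the sum in each group;
\item $p(E=1|B')=p(E=1|B)$, and the distribution of the profile is unchanged;
\item any two profiles that one confounder can exchange in the new model could be exchanged by a confounder of the same group in the old one.
\end{itemize}

The distribution of the profile determines the observed distribution and the counterfactual risks. It also determines JP's and DV's parameters for the merged confounder $(B,U)$. So all of these are preserved. The third property preserves (A4) and (A5), and any other symmetric restriction on pairs of neighbouring profiles, including restrictions that couple the exposure and the outcome. Thus, binomial confounders lose no generality in any sensitivity model built from such restrictions, provided that it leaves $B$ free apart from (A1) and (A2). The theorem also allows the profile to contain further quantities, such as the distributions of non-binary outcomes.

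\section{Bounds on Any Contrast}\label{sec:any}

Suppose that the strengths are equal, with values $(\delta,\Delta,\Gamma)$. A \emph{design} $t$ consists of a prevalence $q_t\in[0,1]$ and an exposure rule $\pi_t$ on $\{0,\ldots,n\}$ of the form
\[
\pi_t(j)=\begin{cases} \text{expit}(\alpha+j\log\Gamma) \text{ for some real } \alpha & \text{if } \Gamma<\infty,\\ 1\{j\geq k\} \text{ for some } k\in\{1,\ldots,n\} & \text{if } \Gamma=\infty.\end{cases}
\]
We write $f_t$ for the probability mass function of $\Bin(n,q_t)$, and require that $\rho_t=\sum_j f_t(j)\pi_t(j)$ lies in $[\rho_-,\rho_+]$. Consider weights $w_t\geq0$, finitely many of them non-zero, and numbers $v_{etj}$ such that
\begin{equation}\label{eq:LP}
\begin{gathered}
\sum_t w_t=1,\qquad \sum_t w_t\rho_t=\rho,\qquad m w_t\leq v_{etj}\leq M w_t,\\
v_{etj'}\leq v_{etj}+\delta w_t \ \text{ and } \ v_{etj'}\leq\Delta v_{etj} \qquad \text{if } |j-j'|=1,\\
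\sum_{t,j} f_t(j)\pi_t(j)v_{1tj}=\rho\mu_1,\qquad \sum_{t,j} f_t(j)[1-\pi_t(j)]v_{0tj}=(1-\rho)\mu_0.
\end{gathered}
\end{equation}
Theorem \ref{the:LP} shows that the pairs of counterfactual risks compatible with the data and (A1)--(A5) are exactly those given by
\begin{equation}\label{eq:risks}
p(D_e=1)=\sum_{t,j} f_t(j)v_{etj}, \qquad e=0,1.
\end{equation}
Optimizing a contrast over this set gives its sharp bounds.

The result is simplest when $B$ is balanced and the analysis is exposure-free. There are then only $n$ designs. Design $k$ has the prevalence $q_k(\rho)$ that solves $p(\Bin(n,q)\geq k)=\rho$, which is the $\rho$-quantile of the $\text{Beta}(k,n-k+1)$ distribution. Equation \ref{eq:LP} has $n(2n+3)$ variables. So the sharp bounds on the risk difference are the values of a linear program, and those on the risk ratio of a linear-fractional one.

We add three remarks. First, Equation \ref{eq:LP} is feasible exactly when $m\leq\mu_e\leq M$ for both $e$, as constant risks show. The new parameters thus do not shrink JP's feasible region. Second, $\delta=\Delta=\Gamma=\infty$ gives back JP's bounds. Third, by sharp we mean attained by a model that reproduces the data exactly, and we do not impose positivity. If positivity is wanted when $\Gamma=\infty$, replace $\pi$ by $(1-\epsilon)\pi+\epsilon\rho$. This keeps the counterfactual risks and moves the observed probabilities by at most $\epsilon$, so the bounds are arbitrarily sharp in JP's sense.

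\section{Bounds on the Risk Ratio}\label{sec:RR}

We now allow unequal strengths. Let $B$ be balanced and every $\Delta_i$ finite. For $q\in[0,1]^n$, let $P_q$ be the distribution of independent binary variables with prevalences $q_i$. Let $Q_q$ be the same distribution with the odds of the $i$-th variable multiplied by $\Delta_i$. Define
\begin{equation}\label{eq:beta}
\beta(\rho)=\max_{q,\pi}\ \EE_{Q_q}[\pi], \qquad BF(\rho)=\frac{\odds(\beta(\rho))}{\odds(\rho)},
\end{equation}
where $\pi:\{0,1\}^n\to[0,1]$ satisfies (A5) and $\EE_{P_q}[\pi]=\rho$. In an exposure-free analysis, the best $\pi$ for a given $q$ exposes the units with the largest values of $\prod_i\Delta_i^{u_i}$. With $RR^{obs}=\mu_1/\mu_0$ and $RR^{true}=p(D_1=1)/p(D_0=1)$, Theorem \ref{the:RR} shows that
\begin{equation}\label{eq:RR}
RR^{obs}/BF(\rho)\ \leq\ RR^{true}\ \leq\ RR^{obs}\,BF(1-\rho).
\end{equation}
Both bounds are attained with a constant $B$ if the $\delta_i$ are infinite and
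\begin{equation}\label{eq:range}
m\prod_i\Delta_i\ \leq\ \mu_e\ \leq\ M\Big/\prod_i\Delta_i, \qquad e=0,1.
\end{equation}
The attaining risks are proportional to $\prod_i\Delta_i^{u_i}$. Hence, under these conditions, interactions between the confounders in their effect on the outcome cannot increase the bias. For equal strengths, the maximum in Equation \ref{eq:beta} is attained by a design:
\begin{equation}\label{eq:betaeq}
\beta(\rho)=\max_{t:\,\rho_t=\rho}\ \frac{\sum_j f_t(j)\pi_t(j)\Delta^j}{\sum_j f_t(j)\Delta^j}.
\end{equation}

Suppose that $RR^{obs}>1$, and let $\rho^*=p(E=1|D=1)$. Since $RR^{obs}=\odds(\rho^*)/\odds(\rho)$, the lower bound exceeds 1 exactly when $\beta(\rho)<\rho^*$. In an exposure-free analysis with equal strengths, the ratio for design $k$ in Equation \ref{eq:betaeq} is $p(\Bin(n,q')\geq k)$, where $\odds(q')=\Delta\odds(q_k(\rho))$. So the null is excluded whenever $\Delta$ is smaller than
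\begin{equation}\label{eq:Evalue}
\Delta_n^*=\min_{1\leq k\leq n}\frac{\odds(q_k(\rho^*))}{\odds(q_k(\rho))}=\min_{1\leq k\leq n}\frac{F^{-1}_{2k,2(n-k+1)}(\rho^*)}{F^{-1}_{2k,2(n-k+1)}(\rho)},
\end{equation}
where $F^{-1}$ is the quantile function of the $F$ distribution. If Equation \ref{eq:range} holds at $\Delta=\Delta_n^*$ and $\delta=\infty$, then $n$ independent confounders of that strength do explain the association away. Thus, $\Delta_n^*$ plays the role of the E-value without any limit on how the confounders affect the exposure. For $n=1$, it equals $RR^{obs}$, the classical condition in the tradition of \citet{Cornfield1959}.

A cruder condition shows how the strengths accumulate. The Kullback--Leibler divergence of the $i$-th factor of $Q_q$ from that of $P_q$ is $\int_0^{\log\Delta_i}s\,V(s)\,ds$, where $V(s)\leq1/4$ is a Bernoulli variance. By data processing, $\beta(\rho)\geq\rho^*$ therefore requires
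\begin{equation}\label{eq:KL}
\sum_i(\log\Delta_i)^2\ \geq\ 8\left[\rho^*\log\frac{\rho^*}{\rho}+(1-\rho^*)\log\frac{1-\rho^*}{1-\rho}\right].
\end{equation}
The log-strengths add in squares, as the inequality of \citet{McDiarmid1989} suggests. When the confounders are merged, they add linearly.

\section{Bounds on the Risk Difference}\label{sec:RD}

Let $B$ be balanced and every $\delta_i$ finite. With $q$ and $\pi$ ranging as in Equation \ref{eq:beta}, define
\[
W=\frac{1}{\rho(1-\rho)}\max_{q,\pi}\ \EE_{P_q}\Big[(\pi(U)-\rho)\sum_i\delta_iU_i\Big].
\]
Let $RD^{obs}=\mu_1-\mu_0$ and $RD^{true}=p(D_1=1)-p(D_0=1)$. Theorem \ref{the:RD} shows that
\begin{equation}\label{eq:RD}
RD^{obs}-W\ \leq\ RD^{true}\ \leq\ RD^{obs}+W.
\end{equation}
Both bounds are attained with a constant $B$ if the $\Delta_i$ are infinite and $m+\sum_i\delta_i\leq\mu_e\leq M-\sum_i\delta_i$ for both $e$. In an exposure-free analysis with equal strengths, and writing $q_k=q_k(\rho)$,
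\begin{equation}\label{eq:W}
W=\frac{\delta}{\rho(1-\rho)}\max_{1\leq k\leq n}\ k\binom{n}{k}q_k^k(1-q_k)^{n-k+1}.
\end{equation}
For instance, when $\rho=1/2$, one, two and three confounders give $W=\delta$, $(4-2\sqrt2)\delta$ and $3\delta/2$.

\section{Bounds with Measured Covariates}\label{sec:cov}

Suppose that (A1)--(A5) hold within each level of a categorical measured covariate $C$, with parameters that may depend on the level. The previous results then apply level by level. The assumptions do not link different levels, so attaining models for different levels can be put together into one model. Hence the identified set of the marginal counterfactual risks consists of the $p(C=c)$-weighted averages of points from the level-specific sets. When the strengths are equal within each level, it is obtained by joining one copy of Equation \ref{eq:LP} per level.

\section{Real Data Example}\label{sec:real}

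JP analyses the data of \citet{HH1958} on smoking and total mortality, for which $RR^{obs}=1.28$ and $\mu_1\approx0.12$. Table 1 of \citet{Pena2021} reports the upper bound 5.90 at $M=\mu_1$ and $m=0$. That bound equals $RR^{obs}/(1-\rho)$, which gives $\rho\approx0.783$ and $\rho^*\approx0.822$. Table \ref{tab:E} lists $\Delta_n^*$ for these rounded inputs. It also lists the threshold $(RR^{obs})^{1/n}$ that results from merging the confounders. Equation \ref{eq:range} holds in every column with $m=0$ and $M=1$, so the listed values of $\Delta_n^*$ are attained.

\begin{table}[t]
\caption{Risk ratio per confounder needed to explain away $RR^{obs}=1.28$ in an exposure-free analysis with balanced $B$.}\label{tab:E}
\centering
\begin{tabular}{l|cccc}
$n$ & 1 & 2 & 3 & 5\\\hline
Merged confounder & 1.280 & 1.131 & 1.086 & 1.051\\
$\Delta_n^*$ & 1.280 & 1.195 & 1.170 & 1.129
\end{tabular}
\end{table}

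Five independent confounders that each multiply the risk by at most 1.1 cannot explain the association, even if together they determine who smokes. Yet their combined ratio may be 1.61, well above $RR^{obs}$. For a ratio of 1.01 per confounder, merging cannot exclude the null once $n\geq25$, whereas Equation \ref{eq:KL} shows that at least about 380 confounders are needed.

\section{Bounds for Mediation}\label{sec:med}

Consider JP's mediation model, where a categorical mediator $Z$ depends only on $E$ and its own independent error, and $p(Z=z|E=e)>0$ for all $e$ and $z$. Let the risks $r_{ez}(b,u)=p(D_{ez}=1|B=b,U=u)$ satisfy (A3) and (A4) with equal strengths. Since $Z\ci(B,U)|E$,
\begin{align*}
p(D=1|E=e,Z=z)&=\EE[r_{ez}|E=e],\\
p(D_{eZ_{e'}}=1)&=\sum_z p(Z=z|E=e')\,\EE[r_{ez}].
\end{align*}
The proof of Theorem \ref{the:LP} covers any finite family of risks. So Equation \ref{eq:LP}, with one block of variables and one data equation for each pair $(e,z)$, gives the joint identified set of the four nested counterfactual risks. Sharp bounds on the natural direct and indirect effects follow. The latter can improve on JP's even when all the strengths are infinite, because the same risks enter the numerator and the denominator. For example, if $Z\ci E$ then the indirect risk ratio is 1, while JP's interval has positive width whenever $m<M$.

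\section{Discussion}\label{sec:disc}

For a binary exposure and conditionally independent categorical confounders, we have shown that unknown distributions and unknown interactions reduce to mixtures of binomial counts. This makes exact sensitivity analysis possible with parameters that refer to one confounder at a time. It also shows that an analysis in JP's style can exclude the null, once the confounders are not merged.

Two cases are not solved here. First, the attaining models of Section \ref{sec:any} may need a non-constant $B$. An analyst who assumes that $B$ is constant can still use those bounds, but we prove sharpness in that narrower model only under the conditions of Sections \ref{sec:RR} and \ref{sec:RD}. Second, when the strengths are unequal and the range conditions fail, Theorem \ref{the:rep} still applies and Equations \ref{eq:RR} and \ref{eq:RD} remain valid for balanced $B$, but we have no explicit description of the identified set. It would also be of interest to treat exposures with more than two levels.

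\section*{Appendix A: Theorems}

Two vectors are \emph{neighbours} if they differ in at most one coordinate.

\begin{lemma}\label{lem:bin}
Let $H$ be a finite set with a reflexive and symmetric relation $\sim$. Let $U_1,\ldots,U_n$ be independent with finitely many levels, and let $F$ be a map into $H$ with $F(u)\sim F(u')$ for all neighbours $u,u'$. For any $\phi,\psi:H\to\mathbb{R}$, there are $q\in[0,1]$ and a path $h_0\sim h_1\sim\cdots\sim h_n$ such that, with $S\sim\Bin(n,q)$,
\[
\EE[\phi(h_S)]=\EE[\phi(F(U))] \quad\text{and}\quad \EE[\psi(h_S)]\geq\EE[\psi(F(U))].
\]
If $H$ is partially ordered, the levels of each $U_i$ are totally ordered, and $F$ and $\phi$ are non-decreasing, then the path can be chosen non-decreasing.
\end{lemma}

\begin{proof}
We call the situation in the last sentence the ordered case.

\emph{Step 1: two levels suffice.} Both expectations are linear in the distribution of $U_i$ when the other distributions are fixed. Maximizing the second while holding the first fixed is a linear program on a simplex with one more equation. It has a solution supported on at most two levels. Doing this for each $i$ in turn, we may assume that $U\in\{0,1\}^n$.

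\emph{Step 2: optimal pairs.} Let $\mathcal F_k$ be the finite set of maps $\{0,1\}^k\to H$ that send neighbours to related elements and, in the ordered case, are non-decreasing. For $F\in\mathcal F_k$ and $q\in[0,1]^k$, let $x(F,q)=\EE_{P_q}[\phi(F)]$ and $y(F,q)=\EE_{P_q}[\psi(F)]$. Both are affine in each $q_i$. Let $x^*$ be the value of $x$ for the given map and prevalences.

We may assume that $x^*$ is outside the finite set $X$ of the values $x(G,(\frac12,\ldots,\frac12))$, $G\in\mathcal F_n$. Indeed, if $x(F,\cdot)$ is constant, then a constant path at a vertex maximizing $\psi(F(u))$ proves the lemma. Otherwise $x(F,\cdot)$ is a non-constant polynomial, so $q$ is a limit of points at which $x\notin X$. The conclusion passes to the limit, because there are finitely many paths and $[0,1]$ is compact.

Let $y^*$ be the maximum of $y$ over $\mathcal F_n\times[0,1]^n$ subject to $x=x^*$. Let $k$ be the least integer such that $(x^*,y^*)$ is attained in $\mathcal F_k\times[0,1]^k$, and call the pairs attaining it there \emph{optimal}. If $k\leq1$, an optimal pair takes related values $h$ and $h'$ with probabilities $1-q_1$ and $q_1$. The path $(h,\ldots,h,h')$ with $q=q_1^{1/n}$ then proves the lemma. So let $k\geq2$.

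By the minimality of $k$, every optimal pair has $q\in(0,1)^k$. It also has $\partial_ix\neq0$ for all $i$, since otherwise we could move $q_i$ to 0 or 1 without changing $x$ or decreasing $y$. Hence $\nabla y=\lambda\nabla x$ for some Lagrange multiplier $\lambda$.

\emph{Step 3: sorting two coordinates.} Let $\sigma_{ij}$ replace $(u_i,u_j)$ by $(\max(u_i,u_j),\min(u_i,u_j))$. It preserves neighbours and order, so $F\circ\sigma_{ij}\in\mathcal F_k$. We claim that if $(F,q)$ is optimal and $\partial_ix$ and $\partial_jx$ have the same sign, then $q_i=q_j$ and $(F\circ\sigma_{ij},q)$ is optimal.

Assume that both derivatives are positive. The other case follows by changing the sign of $x$. Replace $(q_i,q_j)$ by variables $(s_i,s_j)\in[0,1]^2$, keep the other prevalences fixed, and put $L=y-y^*-\lambda(x-x^*)$. This function is affine in each variable and vanishes with its gradient at $(q_i,q_j)$. So
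\[
L=c\,(s_i-q_i)(s_j-q_j)
\]
for a constant $c$. Wherever $x=x^*$, we have $L=y-y^*\leq0$. The curve $x=x^*$ passes through $(q_i,q_j)$ with negative slope, so $c\geq0$. Moreover, $x(0,q_j)<x^*<x(1,q_j)$, so $x=x^*$ somewhere on the boundary of the square. If $c=0$, that point would be optimal, contradicting the minimality of $k$. Thus $c>0$.

Name the two coordinates so that $q_i\geq q_j$. Let $x'$ and $L'$ be the functions that correspond to $F'=F\circ\sigma_{ij}$, with the same $\lambda$. The map $F'$ differs from $F$ only when $(u_i,u_j)=(0,1)$, where it uses the value at $(1,0)$. Therefore
\[
L'=L+(1-s_i)s_j\,[L(1,0)-L(0,1)]=L+c\,(1-s_i)s_j\,(q_i-q_j),
\]
and $x'=x$ whenever $s_i=1$ or $s_j=0$. Again, $L'\leq0$ wherever $x'=x^*$.

On the rectangles $R_+=(q_i,1]\times(q_j,1]$ and $R_-=[0,q_i)\times[0,q_j)$, we have $L'\geq L>0$. So $x'-x^*$ does not vanish on either of them. For small $\epsilon>0$, it is positive at $(1,q_j+\epsilon)$ and negative at $(q_i-\epsilon,0)$, because $x'=x$ at these points. Hence
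\begin{equation}\label{eq:signs}
x'>x^* \text{ on } R_+ \quad\text{and}\quad x'<x^* \text{ on } R_-.
\end{equation}
By continuity, $x'=x^*$ at the common corner $(q_i,q_j)$. There, $L'=c(1-q_i)q_j(q_i-q_j)$ must be non-positive. So $q_i=q_j$ and $L'=0$, which means that $(F',q)$ is optimal. Since $q_i=q_j$, the argument applies with the two coordinates named in either order. This proves the claim.

\emph{Step 4: sorting all the coordinates.} In the ordered case, every optimal pair has positive derivatives. Otherwise, take an optimal pair and swap the labels 0 and 1 in each coordinate with a negative derivative. In both cases, Step 3 shows that all the prevalences equal one number $q$, and $q\neq\frac12$ because $x^*\notin X$.

Let $\mathcal G$ be the set of maps that are optimal with the prevalences $(q,\ldots,q)$. The derivatives of each $G\in\mathcal G$ all have the same sign. This is clear in the ordered case. Otherwise, if two signs differed, swapping the labels in one of the two coordinates and applying Step 3 would give $q=1-q$. So $\mathcal G$ is closed under $G\mapsto G\circ\sigma_{ij}$ for all $i\neq j$. By bubble sort, some composition of the maps $\sigma_{ij}$ sends every vector to its decreasing rearrangement. Hence $\mathcal G$ contains a map of the form $G(u)=h_{u_1+\cdots+u_k}$. Here $h_0,\ldots,h_k$ is a path, which is non-decreasing in the ordered case.

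\emph{Step 5: $k=n$.} Suppose that $k<n$, and apply Step 3 to $G$ and its first two coordinates. As $G\circ\sigma_{12}=G$, Equation \ref{eq:signs} shows that $x^*$ lies strictly between the values of $x$ given $u_1+u_2=0$ and given $u_1+u_2=2$. The values of $L$ given $u_1+u_2=0,1,2$ are $cq^2$, $-cq(1-q)$ and $c(1-q)^2$.

Add a coordinate, and replace $u_1+u_2$ in $G$ by $\max(u_1+u_2+u_{k+1}-1,0)$. The new map is in $\mathcal F_{k+1}$. Give these three coordinates the prevalence $\eta$. The new count is 0 with probability $a_0=(1-\eta)^2(1+2\eta)$ and 2 with probability $a_2=\eta^3$. By the intermediate value theorem, some $\eta\in(0,1)$ gives $x=x^*$. With $s=\sqrt\eta$,
\[
a_0-(1-\sqrt{a_2})^2=(1-s)^2(2s^3+s^4)>0,
\]
so $\sqrt{a_0}+\sqrt{a_2}>1$. By the Cauchy--Schwarz inequality, the new value of $L$ is
\[
c\,[qa_0+(1-q)a_2-q(1-q)]\ \geq\ c\,q(1-q)\big[(\sqrt{a_0}+\sqrt{a_2})^2-1\big]\ >\ 0.
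\]
Thus $y>y^*$, a contradiction. So $k=n$, and the path of Step 4 proves the lemma.
\end{proof}

\begin{theorem}\label{the:rep}
Consider a model that satisfies (A1) and any partition of the confounders into groups. Let $F(b,u)$ be its profile, or any other function that has $\pi(b,u)$ as a component. There is a model with background variable $B'=(B,J)$, where $J$ has finitely many levels, confounders $U'\in\{0,1\}^n$ and profile $F'$ such that:
\begin{itemize}
\item[(i)] Given $B'$, the confounders are independent, their prevalences are equal within each group, and $F'$ depends on $U'$ only through the sums in the groups.
\item[(ii)] $p(E=1|B')=p(E=1|B)$, and $(B,F'(B',U'))$ has the distribution of $(B,F(B,U))$.
\item[(iii)] For each level $(b,j)$, the pair of values of $F'$ at any two $i$-neighbours is the pair of values of $F(b,\cdot)$ at two $i'$-neighbours, for some $i'$ in the group of $i$.
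\end{itemize}
\end{theorem}

\begin{proof}
In the setting of Lemma \ref{lem:bin}, fix $\phi$. Let $\mathcal P$ be the set of the distributions of $h_S$, over all paths and all $q$ with $\EE[\phi(h_S)]=\EE[\phi(F(U))]$. It is a compact subset of $\mathbb{R}^H$, and so its convex hull is compact. By the lemma, no linear functional $\psi$ strictly separates the distribution of $F(U)$ from this hull. Hence that distribution is a finite mixture of members of $\mathcal P$.

Now fix $b$ and one group. To each value of the confounders in the group, associate the \emph{slice} obtained by regarding $F(b,\cdot)$ as a function of the remaining confounders. Let $H$ be the set of slices, and relate two slices if they arise from neighbouring values. Let $\phi$ map a slice to the mean of its component $\pi$ over the remaining confounders. By the first paragraph, the distribution of the slice is a finite mixture of distributions of the form $h_S$, and each of them gives $\phi$ the mean $p(E=1|B=b)$.

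Let $J$ index the components of the mixture. In each component, replace the group by independent binary variables with the prevalence $q$, and use the slice $h_S$ when their sum is $S$. The remaining confounders keep their distribution and are independent of the slice, so (ii) holds. Consecutive slices on the path are related, and each is a slice of the original map, so (iii) holds. Finally, repeat the construction for the next group within each component. Groups already treated keep property (i), because all the slices depend on them only through their sums.
\end{proof}

\begin{lemma}\label{lem:sort}
Let $f_1,\ldots,f_N$ be real functions of $n$ independent variables with finitely many levels, and prescribe for each function a direction, up or down. There are functions $\tilde f_1,\ldots,\tilde f_N$ of $n$ independent variables with finitely many ordered levels such that:
\begin{itemize}
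\item[(i)] $\tilde f_s$ is monotone in its direction in every coordinate, and has the distribution of $f_s$.
\item[(ii)] If $g$ is non-decreasing and $f_s(u')\leq g(f_s(u))$ for all $i$-neighbours, then the same holds for $\tilde f_s$.
\item[(iii)] $\EE[\tilde f_s\tilde f_{s'}]\geq\EE[f_sf_{s'}]$ if the directions agree, and the reverse inequality holds if they differ.
\end{itemize}
\end{lemma}

\begin{proof}
Represent each variable by a partition of $[0,1)$ into intervals, so that the $f_s$ are step functions on $[0,1)^n$. For $i=1,\ldots,n$ in turn, replace each $f_s$ on every line parallel to axis $i$ by its monotone rearrangement in the prescribed direction. The result is again a step function on a finite grid, whose cells we take as the new levels.

Rearrangement keeps the distribution of the values on each line. This preserves the distribution of $f_s$ and the restrictions along axis $i$. It also preserves pointwise inequalities between two parallel lines, and it commutes with non-decreasing maps. So it preserves the restrictions along the other axes, and the monotonicity already obtained. Part (iii) is the rearrangement inequality of \citet{HLP1952} applied on each line: the integral of a product is largest when the factors are sorted alike, and smallest when they are sorted oppositely.
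\end{proof}

Both (A4) and (A5) are of the form in part (ii), the latter with $g(\pi)=\Gamma_i\pi/(1-\pi+\Gamma_i\pi)$.

\begin{lemma}\label{lem:design}
Let the confounders be independent and the strengths equal. Let $\pi$ satisfy (A5) with $\EE[\pi]\in[\rho_-,\rho_+]$, and let $r_1,\ldots,r_N$ be real functions that satisfy (A4). For any constants $\lambda_s$ and $\kappa_s$, there are a design $t$ with $\rho_t=\EE[\pi]$ and sequences $\bar r_s(0),\ldots,\bar r_s(n)$ such that
\[
\sum_s\sum_j f_t(j)\,\bar r_s(j)\,[\lambda_s\pi_t(j)+\kappa_s]\ \geq\ \sum_s\EE\big[r_s(\lambda_s\pi+\kappa_s)\big].
\]
Each $\bar r_s$ takes values in the range of $r_s$ and satisfies (A4) between consecutive terms. It is non-decreasing if $\lambda_s\geq0$ and non-increasing otherwise.
\end{lemma}

\begin{proof}
If $\Gamma=\infty$, we first make $\pi$ binary. Append an independent uniform variable $\xi$ to $U_1$, recording only its position among the finitely many values of $\pi$, and replace $\pi$ by $1\{\xi\leq\pi\}$. This changes neither the expectations nor (A4).

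Apply Lemma \ref{lem:sort} with $\pi$ up, and with $r_s$ up if $\lambda_s\geq0$ and down otherwise. The right-hand side does not decrease. Let $H$ be the set of values of the vector $(\pi,r_1,\ldots,r_N)$, ordered coordinatewise in the prescribed directions. Relate two values if they satisfy (A4) and (A5) in both orders. Apply the ordered case of Lemma \ref{lem:bin} with $\phi=\pi$ and $\psi=\sum_s r_s(\lambda_s\pi+\kappa_s)$. This gives a prevalence $q$, the sequences $\bar r_s$ and a non-decreasing sequence $\bar\pi$ with mean $\EE[\pi]$. They satisfy the stated inequality with $\bar\pi$ in place of $\pi_t$.

If $\Gamma=\infty$, then $\bar\pi$ is binary, non-decreasing and not constant, so $(q,\bar\pi)$ is a design. If $\Gamma<\infty$, then (A5) and $0<\EE[\pi]<1$ imply $0<\bar\pi(j)<1$ for all $j$. Choose $\alpha$ so that $\pi_t(j)=\text{expit}(\alpha+j\log\Gamma)$ has the same mean as $\bar\pi$ under $\Bin(n,q)$. By (A5), the difference of the logits of $\pi_t(j)$ and $\bar\pi(j)$ is non-decreasing in $j$. So there is a $j_0$ such that $\pi_t-\bar\pi$ is non-positive below $j_0$ and non-negative above it. The sequence $\ell=\sum_s\lambda_s\bar r_s$ is non-decreasing. Hence
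\[
\EE[(\pi_t-\bar\pi)(S)\,\ell(S)]=\EE\big[(\pi_t-\bar\pi)(S)\,(\ell(S)-\ell(j_0))\big]\geq0,
\]
and replacing $\bar\pi$ by $\pi_t$ preserves the inequality.
\end{proof}

\begin{theorem}\label{the:LP}
Let the strengths be equal. A pair $(p(D_0=1),p(D_1=1))$ arises from a model that satisfies (A1)--(A5) and reproduces $p(D,E)$ if and only if it is given by Equation \ref{eq:risks} for a solution of Equation \ref{eq:LP}.
\end{theorem}

\begin{proof}
We argue for any finite family of risks $r_s$. To each model, associate the vector $\tau$ with components $\EE[\pi]$, $\EE[\pi r_s]$ and $\EE[r_s]$. The observed probabilities and the counterfactual risks are linear functions of $\tau$.

Let $K_0$ be the set of the vectors $\tau$ obtained from one design and from sequences $\bar r_s(j)$ that satisfy (A3) and, between consecutive terms, (A4). The set of designs is compact, since $0<\rho_-\leq\rho_+<1$. So $K_0$ and its convex hull $K$ are compact. Every point of $K$ comes from a model that satisfies (A1)--(A5). To see this, let $B$ index the terms of a finite convex combination, and let the confounders be independent and binary with prevalence $q_t$ in a term with design $t$.

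Conversely, take a model that satisfies (A1)--(A5), and let $\tau_b$ be its vector given $B=b$. By Lemma \ref{lem:design}, every linear functional is at least as large at some point of $K_0$ as at $\tau_b$. Hence $\tau_b\in K$, and so $\tau=\sum_b p(B=b)\tau_b\in K$.

It remains to describe $K$. Terms with the same design can be merged by averaging their sequences, because (A3) and (A4) are linear inequalities. Let $w_t$ be the weight of design $t$, and $v_{stj}=w_t\bar r_s(j)$. Then (A3) and (A4) become the inequalities in Equation \ref{eq:LP}, agreement with the data becomes its equalities, and $\EE[r_s]$ is given by Equation \ref{eq:risks}.
\end{proof}

The last two proofs use the inequality of \citet{Harris1960}: two non-decreasing functions of independent ordered variables have non-negative covariance.

\begin{theorem}\label{the:RR}
Assume (A1)--(A5) with $B$ balanced and every $\Delta_i$ finite. Then Equation \ref{eq:RR} holds. If the $\delta_i$ are infinite and Equation \ref{eq:range} holds, each bound is attained with a constant $B$. If the strengths are equal, $\beta(\rho)$ is given by Equation \ref{eq:betaeq}.
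\end{theorem}

\begin{proof}
The maximum in Equation \ref{eq:beta} exists by compactness. It is below 1, because $P_q$ and $Q_q$ have the same support. We first show that
\begin{equation}\label{eq:key}
\EE[\pi r]\leq\beta(\rho)\,\EE[r]
\end{equation}
within each level of $B$, for $r=r_0$ and $r=r_1$. By (A4), $r$ is either identically zero or positive on that level, so assume the latter. Let $\theta=\EE[\pi r]/\EE[r]$. Apply Lemma \ref{lem:sort} with both functions up. Then apply Step 1 of Lemma \ref{lem:bin} with $\phi=\pi$ and $\psi=r(\pi-\theta)$. That step only restricts each confounder to two of its levels, so it preserves (A4) and (A5) even for unequal strengths. We obtain $q\in[0,1]^n$ and non-decreasing functions $\pi$ and $r$ on $\{0,1\}^n$ with $\EE_{P_q}[\pi]=\rho$ and $\EE_{P_q}[r(\pi-\theta)]\geq0$.

Let $r^*(u)=\prod_i\Delta_i^{u_i}$, so that $Q_q$ is proportional to $r^*P_q$. By (A4), $r/r^*$ is non-increasing. Harris' inequality under the product distribution $Q_q$ gives
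\begin{equation}\label{eq:harris}
\theta\ \leq\ \frac{\EE_{P_q}[\pi r]}{\EE_{P_q}[r]}\ =\ \frac{\EE_{Q_q}[\pi\,r/r^*]}{\EE_{Q_q}[r/r^*]}\ \leq\ \EE_{Q_q}[\pi]\ \leq\ \beta(\rho).
\end{equation}
This proves Equation \ref{eq:key}. It is linear, so it still holds after averaging over $B$. In that form it says that
\[
p(D_e=1|E=1)\leq BF(\rho)\,p(D_e=1|E=0).
\]
Therefore,
\[
RR^{true}\ \geq\ \frac{\mu_1[\rho+(1-\rho)/BF(\rho)]}{\mu_0[1-\rho+\rho\,BF(\rho)]}\ =\ \frac{RR^{obs}}{BF(\rho)}.
\]

To attain this bound, take $B$ constant, a maximizer $(q,\pi)$ in Equation \ref{eq:beta}, and $r_e=c_er^*$ with $c_e$ chosen so that $\EE[r_e|E=e]=\mu_e$. Every value of $r_e$ is within a factor $\prod_i\Delta_i$ of $\mu_e$, so Equation \ref{eq:range} implies (A3). Moreover, $RR^{true}=c_1/c_0$ and $RR^{obs}=BF(\rho)\,c_1/c_0$. The upper bound and its attainment follow by exchanging the two exposure levels, which preserves (A5).

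Finally, let the strengths be equal. Apply Lemma \ref{lem:design} to a maximizer $(q,\pi)$ and the function $r^*$, with $\lambda=1$ and $\kappa=-\beta(\rho)$, imposing only the ratio restriction in (A4). It gives a design $t$ with $\rho_t=\rho$ and a positive sequence $\bar r$ with $\EE[\bar r(S)(\pi_t(S)-\beta(\rho))]\geq0$. Equation \ref{eq:harris} applies to these functions with $\theta=\beta(\rho)$. So this design attains $\beta(\rho)$, which is Equation \ref{eq:betaeq}.
\end{proof}

\begin{theorem}\label{the:RD}
Assume (A1)--(A5) with $B$ balanced and every $\delta_i$ finite. Then Equation \ref{eq:RD} holds. If the $\Delta_i$ are infinite and $m+\sum_i\delta_i\leq\mu_e\leq M-\sum_i\delta_i$ for both $e$, each bound is attained with a constant $B$. If the strengths are equal and the analysis is exposure-free, $W$ is given by Equation \ref{eq:W}.
\end{theorem}

\begin{proof}
We use only the difference restriction in (A4). Fix a level of $B$, and let $r$ be $r_e$ or $-r_e$. As in the previous proof, with $\psi=r(\pi-\rho)$, we can pass to non-decreasing functions of binary confounders without decreasing $\EE[r(\pi-\rho)]$. Let $T(u)=\sum_i\delta_iu_i$. Then $T-r$ is non-decreasing, and Harris' inequality gives
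\[
\EE[r(\pi-\rho)]\leq\EE[T(\pi-\rho)]\leq\rho(1-\rho)W.
\]
After averaging over $B$, this says that $d_e=p(D_e=1|E=1)-p(D_e=1|E=0)$ satisfies $|d_e|\leq W$. Equation \ref{eq:RD} follows, because
\[
RD^{true}=RD^{obs}-(1-\rho)d_1-\rho d_0.
\]
The two bounds are attained by a maximizer $(q,\pi)$ together with $r_e=c_e+T$ and $r_e=c_e-T$, respectively, where $c_e$ is chosen to match $\mu_e$. These risks are within $\sum_i\delta_i$ of $\mu_e$, so (A3) holds.

For equal strengths, apply Lemma \ref{lem:design} to a maximizer and the function $T$, with $\lambda=1$ and $\kappa=-\rho$, and then use Harris' inequality as above. This shows that a design attains $W$. When $\Gamma=\infty$, Equation \ref{eq:W} follows from de Moivre's identity
\[
\sum_{j\geq k}(j-nq)\binom{n}{j}q^j(1-q)^{n-j}=k\binom{n}{k}q^k(1-q)^{n-k+1}. \qedhere
\]
\end{proof}

\end{document}
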